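\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RAS}{R^{\mathrm{AS}}}
\newcommand{\RPS}{R^{\mathrm{PS}}}
\newcommand{\REX}{R^{\mathrm{EX}}}
\newcommand{\RCR}{R^{\mathrm{EX}}_{\mathrm{cr}}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}

\title{Secure Computation of Randomized Functions\\ with Exact Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two user computation of a randomized function in which only Bob has an output and privacy is required against Alice. For inputs of full support, results of Data (2016) show that the optimal rate is a graph entropy under perfect security and a conditional graph entropy under asymptotic security. We ask whether the second rate is still achievable when the output distribution must be exact and only privacy is asymptotic. For inputs of full support, we prove that it is achievable only if the two rates are already equal, even with unlimited interaction and common randomness. Exact protocols can nevertheless beat the perfect security rate. When Bob's input and output come from Alice's bit through independent binary symmetric channels, and there is no common randomness, we find precisely the crossover probabilities for which they do. For symmetric channels on a large alphabet with uniform input, our bounds agree up to an additive constant and separate four rates: asymptotic, exact with common randomness, exact without it, and perfect.
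\end{abstract}

\section{Introduction}
In secure computation, users who do not trust each other evaluate a function of their inputs while disclosing as little else as possible. Two computationally bounded users can do this under cryptographic assumptions \cite{Yao86}. Without such assumptions, only some functions are securely computable. Kushilevitz \cite{Kush92} and Beaver \cite{Beaver89} identified the deterministic ones, and Kilian \cite{Kilian00} the randomized ones in which a single user has an output. Data \cite{Data16} found the communication rates for this last class, and for the variant in which privacy is required only against the user without an output. Other privacy requirements, two outputs, and common randomness were treated in \cite{DP17,DKRP20}. These rate results concern two settings. Perfect security allows no error and no leakage, while asymptotic security relaxes both requirements together.

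The cost of an exact output distribution has been studied without privacy. Kumar, Li, and El Gamal \cite{KLE14} introduced exact common information. Yu and Tan \cite{YT20a,YT20b}, whose work is the closest to ours in method, showed that exact synthesis of a source or a channel can cost more than approximate synthesis when common randomness is limited; see also \cite{Yu26}. There the receiver has no input, and for channels the gap disappears with unlimited common randomness \cite{BSST02}. When the receiver has an input, it is classical that side information of full support does not help a one-message zero-error source code \cite{Wits76}. That argument relies on some outputs being impossible, whereas a randomized function may give every output positive probability.

In this paper Alice and Bob are semi-honest, their inputs follow a distribution $p_{XY}$ {\em of full support}, Bob outputs according to $p_{Z|XY}$, and privacy is against Alice. By \cite[Theorem 6]{Data16} and \cite{AO96}, there is a graph $G$ such that the rate is $H_G(X)$ under perfect security and $H_G(X|Y)$ under asymptotic security. We ask whether the asymptotic result can be strengthened to give an exact output, with the same $o(n)$ allowance for leakage over $n$ instances. Our answers are as follows.

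In Section~\ref{sec:general} we prove a single-letter lower bound for any number of rounds. It implies that $H_G(X|Y)$ is achievable with an exact output if and only if $H_G(X|Y)=H_G(X)$, with or without common randomness. For strictly positive $p_{Z|XY}$ we also give an exact protocol with three messages and exponentially small leakage. In Section~\ref{sec:symmetric} we show that this protocol is optimal in two senses. First, let $Y$ and $Z$ come from a bit $X$ through independent binary symmetric channels with crossover probabilities $p,q\in(0,\frac12)$. We determine all $(p,q)$ for which exact protocols without common randomness need the full perfect security rate. For $p\le\frac15$ the condition is
\[
(1-2p)\log\frac{1-p}{p}\ \le\ 2(1-q)\log\frac{1-q}{q}.
\]
The converse rests on a sharp inequality for couplings on the Boolean cube. Second, for $N$-ary symmetric channels with uniform input and fixed noise levels, we find the exact-output rate as $N\to\infty$, within $o(1)$ with common randomness and within $O(1)$ without it. We do not obtain a formula for this rate in general.

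\section{Preliminaries}\label{sec:prelims}
\paragraph{Protocol.} We use the model of \cite{Data16}. The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite. Except in Remark~\ref{rem:support}, we assume that
\[
p_{XY}(x,y)>0\quad\text{for all }(x,y).
\]
Alice holds $X^n$ and Bob holds $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d. The users have private randomness and exchange prefix-free messages over any number of rounds. The transcript is $M$, and at the end Bob outputs $Z^n$. As in \cite{DKRP20}, the users may also be given common randomness $\Omega$, independent of the inputs. In the model of \cite{Data16}, $\Omega$ is constant. In either case $\E|M|\ge H(M|\Omega)$.

\paragraph{Notation.} We write $k=p_{Z|XY}$ and $W=(Y,Z)$. The notation $k>0$ means that all entries of $k$ are positive. Logarithms are binary, $h$ is the binary entropy, $d(\cdot\|\cdot)$ is the binary divergence, $d_H$ is Hamming distance, and $s*t=s(1-t)+t(1-s)$. The index $T$ is uniform on $[n]$ and independent of everything else. A subscript $\Gamma$ means that a quantity is computed under the p.m.f.\ $\Gamma$.

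\begin{defn}
A protocol is {\em exact} if, for every input $(x^n,y^n)$, Bob's output has distribution $k^n(z^n|x^n,y^n)=\prod_i k(z_i|x_i,y_i)$. The rate $\RCR$ is the infimum of $\limsup_n\frac1n\E|M|$ over sequences of exact protocols that satisfy
\begin{equation}\label{eq:privacy}
I(M,\Omega;Y^n,Z^n|X^n)=o(n).
\end{equation}
The rate $\REX$ is defined in the same way with $\Omega$ constant.
\end{defn}

The graph $G$ on $\mathcal X$ joins $x$ and $x'$ when $k(\cdot|x,y)\ne k(\cdot|x',y)$ for some $y$. The graph entropy $H_G(X)$ and the conditional graph entropy $H_G(X|Y)$ \cite{OR01} are the minima of $I(A;X)$ and $I(A;X|Y)$ over random independent sets $A\ni X$ with $A-X-Y$. For complete $G$ they equal $H(X)$ and $H(X|Y)$.

By \cite[Theorem 6]{Data16}, the asymptotic security rate is $\RAS=H_G(X|Y)$, and the limiting perfect security rate $\RPS$ is the limit of the normalized chromatic entropies of certain graphs $G^n$. Under full support $G^n$ is the {\sc or}-power of $G$, so $\RPS=H_G(X)$ by \cite{AO96}. A perfectly secure protocol is exact and satisfies \eqref{eq:privacy}. Hence
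\begin{equation}\label{eq:order}
\RCR\le\REX\le H_G(X).
\end{equation}

\section{Privacy against Alice, and Bob computes exactly}\label{sec:general}
\subsection{Lower Bound}
The idea is to replace Alice's input by another input that could have produced the same transcript, while keeping Bob's input and output. The new pair of inputs is usually atypical, but an exact protocol must be correct on it too.

For a p.m.f.\ $\Gamma$ of $(X',W)$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, define
\[
K(\Gamma):=\E_\Gamma[-\log k(Z|X',Y)]-H(Z|X,Y),
\]
which may be $+\infty$. Let $Q(x,y,z):=p_X(x)p_Y(y)k(z|x,y)$. If $\Gamma$ has marginals $p_X$ and $p_W$, then expanding the logarithm gives
\begin{equation}\label{eq:DK}
D(\Gamma\|Q)=K(\Gamma)+I_\Gamma(X';W)-I(X;Z|Y).
\end{equation}
For $V$ jointly distributed with $(X,W)$, put
\[
\Gamma_V(x',w):=\E[p(x'|V)p(w|V)],\qquad s_V(x',x):=\E[p(x'|V)p(x|V)].
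\]
If $V-X-W$, then
\begin{equation}\label{eq:GammaV}
\Gamma_V(x',y,z)=\sum_x s_V(x',x)\,p(y|x)\,k(z|x,y).
\end{equation}
In that case $K(\Gamma_V)$ is an average of the divergences $D(k(\cdot|x,y)\|k(\cdot|x',y))$, so it is nonnegative.

Part (a) of the next lemma adapts the cross-entropy converse of Yu and Tan \cite{YT20a,YT20b} to interactive protocols. Part (b) gives a different penalty, which common randomness does not remove.

\begin{lem}\label{lem:swap}
Consider an exact protocol with $\E|M|<\infty$. Let $X'^n$ be any random vector such that $(M,\Omega,X'^n)$ has the law of $(M,\Omega,X^n)$. Let $\Gamma$ be the law of $(X'_T,W_T)$.
\begin{enumerate}
\item[(a)] If $\Omega$ is constant, then $\E|M|\ge I(M;X^n|Y^n)+I(M;Y^n)+nK(\Gamma)$.
\item[(b)] If $X'^n-(M,\Omega)-W^n$, then $I(M,\Omega;Y^n)\ge nD(\Gamma\|Q)$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $\Omega$, the probability of $(m,z^n)$ on input $(x^n,y^n)$ factors as $a_m(x^n)b_m(w^n)$. Here $a_m\le1$ is the product of the probabilities of Alice's messages, and $b_m\le1$ is the product of those of Bob's messages and output. We suppress $\Omega$ in this notation. Each factor involves only one user, so
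\begin{equation}\label{eq:swap}
H(M,Z^n|X^n,Y^n,\Omega)=\E[-\log a_M(X^n)]+\E[-\log b_M(W^n)]=\E\bigl[-\log\bigl(a_M(X'^n)b_M(W^n)\bigr)\bigr].
\end{equation}
All these terms are finite, since they are nonnegative and $H(M|\Omega)<\infty$.

(a) Exactness on the input $(x'^n,y^n)$ gives $a_m(x'^n)b_m(w^n)\le k^n(z^n|x'^n,y^n)$. The right side of \eqref{eq:swap} is therefore at least $nK(\Gamma)+nH(Z|X,Y)$. The left side equals $H(M|X^n,W^n)+nH(Z|X,Y)$. The claim now follows from $H(M)\ge I(M;X^n,Y^n)+H(M|X^n,W^n)$.

(b) Let $\hat P$ be the law of $(\Omega,M,X'^n,W^n)$. Let $\hat Q$ be the law of $(\Omega,M,X^n,W^n)$ when the same protocol is run on {\em independent} inputs with laws $p_X^n$ and $p_Y^n$. Given $\Omega$, it has p.m.f.\ $p_X^n(x^n)p_Y^n(y^n)a_m(x^n)b_m(w^n)$. By \eqref{eq:swap},
\begin{align*}
D(\hat P\|\hat Q)&=nH(X)+nH(Y)+H(M,Z^n|X^n,Y^n,\Omega)-H(M|\Omega)-H(X^n|M,\Omega)-H(W^n|M,\Omega)\\
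&=nI(X;Y)-I(X^n;W^n|M,\Omega)\\
&\le I(X^n;Y^n)-I(X^n;Y^n|M,\Omega)\ \le\ I(M,\Omega;Y^n).
\end{align*}
The second line comes from expanding $H(M,X^n,W^n|\Omega)$ in two ways. By exactness, the $(X^n,W^n)$-marginal of $\hat Q$ is $Q^n$. Data processing, superadditivity of divergence from a product measure, and convexity then give $D(\hat P\|\hat Q)\ge nD(\Gamma\|Q)$.
\end{proof}

Privacy enters through the following lemma. It is a single-letterization of the kind used in \cite{Data16,DKRP20}, and we prove it in Appendix~\ref{app:general}.

\begin{lem}\label{lem:single}
Consider exact protocols at block lengths $n\to\infty$ that satisfy \eqref{eq:privacy}, and let $\Gamma_n$ be the p.m.f.\ in Lemma~\ref{lem:swap}(b). There are a subsequence and a finite-valued $V$ with $V-X-W$ such that, along the subsequence, $\Gamma_n\to\Gamma_V$ and
\[
\liminf\tfrac1nI(M,\Omega;X^n|Y^n)\ge\max\{H_G(X|Y),I(V;X|Y)\},\qquad
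\liminf\tfrac1nI(M,\Omega;Y^n)\ge I(V;Y).
\]
\end{lem}

\begin{thm}\label{thm:lower}
Let $p_{XY}$ have full support, and put
\[
\Phi(V):=\max\{H_G(X|Y),I(V;X|Y)\}+\max\{I(V;Y),D(\Gamma_V\|Q)\}.
\]
There are finite-valued $V_1,V_2$ with $V_j-X-W$ such that
\[
\RCR\ge\Phi(V_1),\qquad \REX\ge\Phi(V_2)+K(\Gamma_{V_2}).
\]
\end{thm}
\begin{proof}
By a diagonal choice, take exact protocols at block lengths $n\to\infty$ that satisfy \eqref{eq:privacy} and whose rates tend to $\RCR$. We have
\[
\E|M|\ge I(M;X^n,Y^n|\Omega)=I(M,\Omega;X^n|Y^n)+I(M,\Omega;Y^n).
\]
Now apply Lemma~\ref{lem:swap}(b), Lemma~\ref{lem:single}, and the lower semicontinuity of $D(\cdot\|Q)$. For $\REX$, replace the displayed inequality by Lemma~\ref{lem:swap}(a), and note that $K$ is also lower semicontinuous.
\end{proof}

\begin{thm}\label{thm:dichotomy}
Let $p_{XY}$ have full support, and let $p_{Z|XY}$ be arbitrary. The following are equivalent:
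\[
\text{(i) }\RCR=H_G(X|Y);\qquad\text{(ii) }\REX=H_G(X|Y);\qquad\text{(iii) }H_G(X)=H_G(X|Y).
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:lower} gives $\RCR\ge H_G(X|Y)$. With \eqref{eq:order}, this shows that (iii) implies (ii) and (ii) implies (i).

Assume (i). Then Theorem~\ref{thm:lower} provides $V$ with $V-X-W$, $I(V;X|Y)\le H_G(X|Y)$, and $\Gamma_V=Q$. We draw two conclusions from the last equality.

First, $\E[p(x'|V)p(y|V)]=p(x')p(y)$. Multiplying by $p(y|x')$ and summing over $x'$ gives $\E[p(y|V)^2]=p(y)^2$. Thus $p(y|V)$ has zero variance for every $y$, and $V$ is independent of $Y$.

Second, fix $(y,z)$ and let $\phi(x)=k(z|x,y)$. By \eqref{eq:GammaV}, the equality $\Gamma_V(z|x',y)=k(z|x',y)$ reads
\[
\phi(x')=\frac{\sum_x s_V(x',x)p(y|x)\phi(x)}{\sum_x s_V(x',x)p(y|x)}.
\]
Call $x$ and $x'$ neighbors if $s_V(x',x)>0$; this relation is symmetric. Since $p(y|x)>0$, each value of $\phi$ is an average, with positive weights, of its values at the neighbors. Within a connected component, every neighbor of a maximizer is therefore a maximizer. So $\phi$ is constant on components. Any two points in the support of $p_{X|V}(\cdot|v)$ are neighbors. As $(y,z)$ was arbitrary, this support is an independent set of $G$.

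These two facts give $H_G(X)\le I(V;X)=I(V;X|Y)\le H_G(X|Y)$. The reverse inequality always holds, so (iii) follows.
\end{proof}

\begin{remark}\label{rem:support}
Full support cannot be dropped. Let $Z=X$ be a uniform bit, and let $Y$ be $X$ erased with probability $e\in(0,1)$. Alice sends a syndrome of rate slightly above $e$. Bob can tell whether it determines $X^n$, and if it does not, he asks for $X^n$. This protocol is exact and leaks at most one bit. It approaches the rate $e=H_G(X|Y)$, although $H_G(X)=1$.
\end{remark}

\subsection{Upper Bound}
Our protocol places $X^n$ in a random bin of $2^{nr}$ sequences clustered around a center $V^n$. Bob decodes within the bin and draws a trial output, which he accepts or rejects. On atypical inputs he may decode wrongly without knowing it. We arrange that, even then, no output is accepted with more than its target probability. After a rejection Alice sends her whole input, and Bob supplies the missing probability. This last step is the mixture decomposition of \cite{KLE14,YT20b}.

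For finite-valued $V$ with $V-X-W$ and $r>0$, let $\mathcal P(V,r)$ be the set of p.m.f.s $\Gamma$ of $(V,X',W)$ with
\[
\Gamma_{VX'}=p_{VX},\qquad\Gamma_{VW}=p_{VW},\qquad I_\Gamma(X';W|V)\le r.
\]
We write $K(\Gamma)$ for $K(\Gamma_{X'W})$.

\begin{thm}\label{thm:upper}
Let $p_{XY}$ have full support and let $k>0$. Suppose that $0<r<I(X;Y|V)$ and
\begin{equation}\label{eq:cond}
r+K(\Gamma)<I(X;W|V)+I_\Gamma(V;W|X')\quad\text{for all }\Gamma\in\mathcal P(V,r).
\end{equation}
Then
\[
\RCR\le H(X)-r,\qquad\REX\le H(X)-r+\max_{\Gamma\in\mathcal P(V,r)}K(\Gamma).
\]
Every rate above the respective bound is achieved with at most three messages and exponentially small leakage.
\end{thm}

The proof is in Appendix~\ref{app:general}. For constant $V$, condition \eqref{eq:cond} is $r+K(\Gamma)<I(X;W)$. For general $V$, it is implied by
\begin{equation}\label{eq:simple}
r+D(\Gamma_{X'W}\|p_{XW})<I(X;Y|V)\quad\text{for all }\Gamma\in\mathcal P(V,r).
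\end{equation}
To see this, write the right side of \eqref{eq:cond} as $I_\Gamma(X';W|V)+H_\Gamma(W|X')-H(W|X)$. With $u=\E_\Gamma[-\log p_{Y|X}(Y|X')]$, we have
\[
I_\Gamma(X';W|V)\ge H(Y|V)-u,\qquad H_\Gamma(W|X')=u+K(\Gamma)+H(Z|X,Y)-D(\Gamma_{X'W}\|p_{XW}).
\]
So the right side of \eqref{eq:cond} is at least $K(\Gamma)+I(X;Y|V)-D(\Gamma_{X'W}\|p_{XW})$, as required.

If $\Pr(V\ne X)\le t$, then $\Gamma_{X'W}$ and $p_{XW}$ are both within total variation distance $t$ of $p_{VW}$. Since $p_{XW}>0$, bounding divergence by $\chi^2$-divergence gives, uniformly over $\mathcal P(V,r)$,
\begin{equation}\label{eq:quadratic}
D(\Gamma_{X'W}\|p_{XW})=O(t^2).
\end{equation}

\begin{cor}\label{cor:between}
Suppose that $p_{XY}$ has full support, $k>0$, $G$ is complete, and $X$ and $Y$ are dependent. Then $\RAS<\RCR<\RPS$.
\end{cor}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:dichotomy}. For the second, let $V$ be $X$ erased with probability $t$, so that $I(X;Y|V)=tI(X;Y)$. By \eqref{eq:quadratic}, the choice $r=tI(X;Y)/2$ satisfies \eqref{eq:simple} for small $t$.
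\end{proof}

\section{Symmetric Channels}\label{sec:symmetric}
\subsection{Binary Alphabets}
Let $X$ be a nonconstant bit. Let $Y$ and $Z$ be obtained from $X$ through independent binary symmetric channels with crossover probabilities $p,q\in(0,\frac12)$. Then $G$ is complete, so $\RAS=H(X|Y)$ and $\RPS=H(X)$ for every $q$. Define
\[
\lambda_s:=\log\frac{1-s}{s},\qquad D_p:=(1-2p)\lambda_p,\qquad
\Delta:=\max\{s\in[0,q]:d(q-s\|q)\le D_p\},
\]
and
\[
\kappa:=\frac{2(1-2q+\Delta)\lambda_q}{D_p}.
\]

\begin{thm}\label{thm:binary}
For the binary problem above, $\REX=H(X)$ if and only if $\kappa\ge1$. Moreover,
\begin{equation}\label{eq:binary}
\min\{1,\kappa\}\,I(X;Y)\ \le\ \REX-H(X|Y)\ \le\ 2\lambda_q.
\end{equation}
\end{thm}

If $p\le\frac15$, then $D_p>1>d(0\|q)$, so $\Delta=q$. This gives the condition stated in the introduction. For example, take $X$ uniform and $p=0.1$, so that $\RAS\approx0.469$. Then $\REX=1$ for $q\le0.239$, and $\RAS<\REX<1$ for $0.24\le q<\frac12$. For fixed $p$ and $p_X$, \eqref{eq:binary} shows that exactness costs $\Theta(1-2q)$ bits per instance as $q\to\frac12$. When $\kappa\ge1$, Corollary~\ref{cor:between} shows that common randomness strictly lowers the rate.

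In this problem
\begin{equation}\label{eq:Kbinary}
K(\Gamma)=\lambda_q\bigl(\Gamma(X'\ne Z)-q\bigr).
\end{equation}
To use Lemma~\ref{lem:swap}(a), we therefore want $X'^n$ to be far from $Z^n$. The next lemma, proved in Appendix~\ref{app:symmetric}, provides such a coupling. It is a lower bound of Sudakov type. Other bounds of this type, and transport under information constraints, have been used for relay channel converses \cite{Liu,BWO}.

\begin{lem}\label{lem:coupling}
Let $X^n$ have any distribution on $\{0,1\}^n$. Let $Y^n$ and $Z^n$ be its outputs through memoryless binary symmetric channels with crossover probabilities $p,q\in(0,\frac12)$. There is a coupling of $Z^n$ with a vector $X'^n$ distributed as $X^n$ such that
\[
\E\, d_H(X'^n,Z^n)-nq\ \ge\ \frac{\gamma}{D_p}\,I(X^n;Y^n),\qquad
\gamma=\begin{cases}2(1-2q+\Delta),&q\ge p,\\ 1-2q+2\Delta,&q<p.\end{cases}
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
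{\bf Lower bound in \eqref{eq:binary}:} Put $\kappa'=\min\{1,\kappa\}$. We have $\lambda_q\gamma/D_p\ge\kappa'$. Indeed, the left side equals $\kappa$ for $q\ge p$, and it exceeds $1$ for $q<p$, because then $(1-2q)\lambda_q>D_p$.

Consider exact protocols without common randomness and with leakage $n\epsilon_n$, where $\epsilon_n\to0$. The leakage is the average divergence of the law of $W^n$ given $(M,X^n)$ from the product measure $p^n_{W|X}(\cdot|X^n)$. Marton's inequality \cite{Marton86} says that a law $\mu$ and a product law $\nu$ on $n$ coordinates can be coupled with expected Hamming distance at most $\sqrt{nD(\mu\|\nu)/2}$. We apply it given $(M,X^n)$ and use Jensen's inequality. This yields $\tilde W^n=(\tilde Y^n,\tilde Z^n)$, whose law given $(M,X^n)$ is exactly $p^n_{W|X}(\cdot|X^n)$, such that
\[
\E\,d_H(W^n,\tilde W^n)\le n\sqrt{\epsilon_n}.
\]
Let $J=I(X^n;\tilde Y^n|M)=H(\tilde Y^n|M)-nh(p)$, and note that $J\le nI(X;Y)$. For large $n$ we have $H(Y^n\oplus\tilde Y^n)\le nh(\sqrt{\epsilon_n})$. Hence
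\begin{equation}\label{eq:b1}
I(M;Y^n)\ge nH(Y)-H(\tilde Y^n|M)-o(n)=nI(X;Y)-J-o(n).
\end{equation}
For each $m$, apply Lemma~\ref{lem:coupling} to the law of $X^n$ given $M=m$. Draw $X'^n$ given $(M,\tilde Z^n)$ according to the resulting coupling. Then $(M,X'^n)$ has the law of $(M,X^n)$. By \eqref{eq:Kbinary} and the triangle inequality, the law $\Gamma$ of $(X'_T,W_T)$ satisfies
\begin{equation}\label{eq:b2}
nK(\Gamma)\ge\lambda_q\bigl(\E\,d_H(X'^n,\tilde Z^n)-nq\bigr)-o(n)\ge\kappa'J-o(n).
\end{equation}
Along a subsequence, Lemma~\ref{lem:single} gives $I(M;X^n|Y^n)\ge nH(X|Y)-o(n)$. Substituting this, \eqref{eq:b1}, and \eqref{eq:b2} in Lemma~\ref{lem:swap}(a), we get
\[
\E|M|\ge nH(X|Y)+nI(X;Y)-(1-\kappa')J-o(n)\ge nH(X|Y)+n\kappa'I(X;Y)-o(n).
\]
Together with \eqref{eq:order}, this also proves that $\REX=H(X)$ when $\kappa\ge1$.

{\bf Upper bound $\REX<H(X)$ for $\kappa<1$:} Choose $\rho$ with $\kappa D_p<\rho<D_p$. For small $t>0$ we can write $X$ as the modulo two sum of a bit $V$ and an independent Bernoulli$(t)$ bit, with $V-X-W$. Put $r=\rho t$. Since
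\[
I(X;Y|V)=h(t*p)-h(p)=D_pt-O(t^2),
\]
estimate \eqref{eq:quadratic} shows that \eqref{eq:simple} holds for small $t$.

It remains to bound $K(\Gamma)$ for $\Gamma\in\mathcal P(V,r)$. Under $\Gamma$, the bit $A=X'\oplus V$ is Bernoulli$(t)$ and independent of $V$, and $B=Z\oplus V$ is Bernoulli$(t*q)$. Let $q'=\Gamma(B=1|A=1)$. Then
\[
\rho t\ge I_\Gamma(A;B|V)\ge I_\Gamma(A;B)\ge t\,d(q'\|t*q).
\]
As $t\to0$, $d(\cdot\|t*q)$ tends to $d(\cdot\|q)$ uniformly on $[0,1]$. So for small $t$, every such $\Gamma$ has $d(q'\|q)\le D_p$, and hence $q-q'\le\Delta$. By \eqref{eq:Kbinary},
\[
K(\Gamma)=\lambda_q\bigl(t+t*q-2tq'-q\bigr)=2t\lambda_q\bigl(1-2q+(q-q')\bigr)\le t\kappa D_p.
\]
Theorem~\ref{thm:upper} now gives $\REX\le H(X)-t(\rho-\kappa D_p)<H(X)$.

{\bf Upper bound in \eqref{eq:binary}:} If $\lambda_q\ge I(X;Y)$, this follows from \eqref{eq:order}. Otherwise apply Theorem~\ref{thm:upper} with constant $V$ and $r=I(X;Y)-\lambda_q$, using $K(\Gamma)\le(1-q)\lambda_q<\lambda_q$.
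\end{proof}

\subsection{Large Alphabets}
Fix $\alpha,\sigma\in(0,1)$, and let $X$ be uniform on $[N]$. With probability $\alpha$, $Y$ is a copy of $X$, and otherwise it is a fresh uniform symbol. Independently, $Z$ is a copy of $X$ with probability $\sigma$ and a fresh uniform symbol otherwise. Again $G$ is complete. Put
\[
\mu:=\alpha+\sigma-\alpha\sigma,\qquad\Lambda:=\log\Bigl(1+\frac{\sigma N}{1-\sigma}\Bigr)=\log N+O(1).
\]
Conditioning on the two choices between copying and resampling changes mutual information by at most two bits. Thus $I(X;Y)=\alpha\log N+O(1)$ and $I(X;W)=\mu\log N+O(1)$.

\begin{thm}\label{thm:large}
For the $N$-ary problem above, as $N\to\infty$,
\[
\RCR=H(X|Y,Z)+\sigma\Lambda+o(1),\qquad
\REX=\begin{cases}H(X|Y,Z)+2\sigma\Lambda+o(1),&2\sigma<\mu,\\ \log N-O(1),&2\sigma\ge\mu.\end{cases}
\]
\end{thm}
\begin{proof}
Here $K(\Gamma)=\Lambda\bigl(\sigma+\frac{1-\sigma}{N}-\Gamma(X'=Z)\bigr)$.

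{\bf Upper bounds:} Every $\Gamma$ has $K(\Gamma)\le\bar K:=\Lambda(\sigma+\frac{1-\sigma}N)=\sigma\Lambda+o(1)$. Take $V$ constant and
\[
r=I(X;W)-\bar K-\tfrac1N=\alpha(1-\sigma)\log N+O(1).
\]
For large $N$ we have $0<r<I(X;Y)$, and \eqref{eq:cond} holds. Theorem~\ref{thm:upper} and the bound $\REX\le\log N$ give all the upper bounds.

{\bf Lower bounds:} By Theorem~\ref{thm:lower} and \eqref{eq:DK}, each rate is at least
\begin{equation}\label{eq:large}
H(X|W)+jK(\Gamma_V)+I_{\Gamma_V}(X';W)
\end{equation}
for some $V$ with $V-X-W$, where $j=1$ for $\RCR$ and $j=2$ for $\REX$. Let $\xi=\sum_x s_V(x,x)$. From \eqref{eq:GammaV} we get $K(\Gamma_V)=(1-\xi)\sigma\Lambda$ and $\Gamma_V(X'\in\{Y,Z\})\ge\xi\mu$. Under the product of the marginals, the event $X'\in\{Y,Z\}$ has probability at most $2/N$. Apply the variational inequality $D(P\|P')\ge\E_P\psi-\log\E_{P'}2^\psi$, where $\psi$ is $\theta\log N$ times the indicator of this event and $0<\theta\le1$. It gives
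\[
I_{\Gamma_V}(X';W)\ge\theta\xi\mu\log N-\log(1+2N^{\theta-1}).
\]
So \eqref{eq:large} is at least
\[
H(X|W)+\min\{j\sigma\Lambda,\ \theta\mu\log N\}-\log(1+2N^{\theta-1}).
\]
If $j\sigma<\mu$, which is always true for $j=1$, choose $\theta<1$ with $\theta\mu>j\sigma$. The bound becomes $H(X|W)+j\sigma\Lambda-o(1)$. In the remaining case, $\theta=1$ gives $\log N-O(1)$.
\end{proof}

After division by $\log N$, the rates $\RAS,\RCR,\REX,\RPS$ therefore tend to
\[
1-\alpha,\qquad1-\alpha+\alpha\sigma,\qquad\min\{1,\ 1-\alpha+\alpha\sigma+\sigma\},\qquad1.
\]
For $\alpha=\frac34$ and $\sigma=\frac14$, these limits are $\frac4{16},\frac7{16},\frac{11}{16}$, and $1$.

\appendices
\section{Proofs Omitted from Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Put $V_n=(M,\Omega,T)$ and $U_n=(V_n,X^{T-1},Y_{T+1}^n)$, and regard them as jointly distributed with $(X_T,W_T)\sim p_{XW}$. Then $\Gamma_n=\Gamma_{V_n}$. By exactness the pairs $(X_i,W_i)$ are i.i.d., so
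\begin{align*}
nI(V_n;W_T|X_T)\le nI(U_n;W_T|X_T)&\le\sum_iI(M,\Omega;W_i|X^n,W_{i+1}^n)=I(M,\Omega;W^n|X^n)=o(n),\\
nI(V_n;X_T|Y_T)\le nI(U_n;X_T|Y_T)&\le\sum_iI(M,\Omega;X_i|X^{i-1},Y^n)=I(M,\Omega;X^n|Y^n),\\
nI(V_n;Y_T)&\le\sum_iI(M,\Omega;Y_i|Y^{i-1})=I(M,\Omega;Y^n).
\end{align*}
Once $(\Omega,m,x^{i-1},y_i^n)$ is fixed, the joint p.m.f.\ $p_{XY}^n(x^n,y^n)a_m(x^n)b_m(y^n,z^n)$ is a function of $x_i^n$ times a function of $(y^{i-1},z^n)$. Hence $I(Z_T;X_T|U_n,Y_T)=0$.

By the support lemma \cite{CK}, we can replace $V_n$ by a variable on an alphabet whose size does not depend on $n$. The replacement preserves $p_{XW}$, the p.m.f.\ $\Gamma_{V_n}$, and the conditional entropy of every subset of $\{X_T,Y_T,Z_T\}$. This is possible because each of these is an average of a continuous function of the conditional law of $(X_T,W_T)$. We replace $U_n$ in the same way, separately. Along a subsequence the two joint laws converge, to those of $(V,X,W)$ and $(U,X,W)$, say. By continuity, $\Gamma_n\to\Gamma_V$ and
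\[
V-X-W,\qquad U-X-W,\qquad Z-(U,Y)-X.
\]
It remains to check that $I(U;X|Y)\ge H_G(X|Y)$, which we do as in \cite[Lemma 6]{Data16}. If $p(u,x)>0$, the last two Markov chains give $k(z|x,y)=p(z|u,y)$ for all $y,z$. So the support $A(U)$ of $p_{X|U}(\cdot|U)$ is an independent set containing $X$. Therefore $I(U;X|Y)\ge I(A(U);X|Y)\ge H_G(X|Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof $v,x,y,z$, and $w=(y,z)$ denote sequences of length $n$. Fix a small $\epsilon>0$. A tuple of sequences is {\em typical} if each entry of its joint type is within a factor $1\pm\epsilon$ of the corresponding marginal of $p_{VXW}$. The symbol $\delta$ stands for positive quantities that do not depend on $n$ and tend to $0$ with $\epsilon$. All estimates are for large $n$. Let $K^*=\max_{\mathcal P(V,r)}K$. The conditionally independent coupling belongs to $\mathcal P(V,r)$, so $K^*\ge K(\Gamma_V)\ge0$.

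We use one standard estimate from the method of types \cite{CK}. Fix sequences $s_1,s_2$, and draw $s_3$ from $s_1$ through a memoryless channel. For every joint type $\Gamma$,
\begin{equation}\label{eq:types}
\Pr\bigl((s_1,s_2,s_3)\text{ has type }\Gamma\bigr)\le2^{-nI_\Gamma(S_3;S_2|S_1)}.
\end{equation}
Indeed, at most $2^{nH_\Gamma(S_3|S_1,S_2)}$ sequences qualify, and each has probability at most $2^{-nH_\Gamma(S_3|S_1)}$. There are only polynomially many types.

{\bf Random bins:} Let $S=\lceil2^{nr}\rceil$. A bin $c=(v,x(1),\dots,x(S))$ has law $p(c)=p_V^n(v)\prod_lp^n_{X|V}(x(l)|v)$. Let $p(c|x)$ be the law obtained as follows: draw $v$ from $p^n_{V|X}(\cdot|x)$, plant $x$ in a uniformly chosen position, and fill the other positions independently from $p^n_{X|V}(\cdot|v)$. Then
\begin{equation}\label{eq:ratio}
\frac{p(c|x)}{p(c)}=\frac{|\{l:x(l)=x\}|}{S\,p_X^n(x)}.
\end{equation}
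If exactly one index $l$ makes $(v,x(l),y)$ typical, put $\hat x(c,y)=x(l)$. Otherwise $\hat x(c,y)$ is undefined. We associate two sets with a bin.
\begin{itemize}
\item $A_c$ consists of the $x$ that occur exactly once in $c$ and for which $(v,x)$ is typical.
\item $B_c$ consists of the $w=(y,z)$ for which $\hat x(c,y)$ is defined, $(v,\hat x(c,y),w)$ is typical, and every other entry of $c$ has empirical mutual information at most $r+\epsilon$ with $w$ given $v$.
\end{itemize}
Define
\begin{align*}
f(x,c)&=\one[x\in A_c]\,\frac{p(c|x)}{p(c)},\\
g(x,w,c)&=\one[x\in A_c,\ w\in B_c,\ \hat x(c,y)\ne x]\,\frac{k^n(z|\hat x(c,y),y)}{k^n(z|x,y)},\\
F(c)&=\sum_{x,w}p_{XW}^n(x,w)f(x,c)\,\one[w\in B_c,\ \hat x(c,y)=x],
\end{align*}
where $g=0$ whenever its indicator vanishes. By \eqref{eq:ratio}, $F\le1$ and $f\le2^{\ell_1}$, where $\ell_1=n(H(X)-r+\delta)>0$.

We claim that, for small $\epsilon$, we have $g\le2^{\ell_2}$ with $\ell_2=n(K^*+\delta)$. We also claim that there is $\zeta\in(0,\epsilon]$ such that, with $\eta=2^{-\zeta n}$ and $C\sim p(c)$,
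\begin{equation}\label{eq:means}
\E f(x,C)\le1,\qquad\E[f(x,C)g(x,w,C)]\le\eta,\qquad\E F(C)\ge1-\eta
\end{equation}
for all $x,w$. The first inequality is immediate.

Suppose $g(x,w,c)>0$, and let $\Gamma$ be the type of $(v,x,w)$. Both $(v,x)$ and $(v,w)$ are typical. Since $x$ is an entry other than $\hat x(c,y)$, we also have $I_\Gamma(X';W|V)\le r+\epsilon$. By compactness, $\Gamma$ is within distance $\delta$ of $\mathcal P(V,r)$. Typicality of $(\hat x(c,y),w)$ gives
\[
g(x,w,c)\le2^{n(K(\Gamma)+\delta)}.
\]
As $k>0$, the function $K$ is continuous, and $g\le2^{\ell_2}$ follows.

Next fix $(x,w)$ and draw $c$ from $p(c|x)$. By \eqref{eq:types}, the triple $(v,x,w)$ has a given type $\Gamma$ with probability at most $2^{-nI_\Gamma(V;W|X')}$. For $g$ to be positive, some unplanted entry must also be typical with $(v,w)$. Given $v$, this has probability at most $2^{n(r-I(X;W|V)+\delta)}$. Therefore
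\[
\E[f(x,C)g(x,w,C)]\le\sum_\Gamma2^{n\left(r+K(\Gamma)-I(X;W|V)-I_\Gamma(V;W|X')+\delta\right)},
\]
where the sum is over types within distance $\delta$ of $\mathcal P(V,r)$. By \eqref{eq:cond}, compactness, and continuity, the sum is exponentially small once $\epsilon$ is small.

Finally, $\E F(C)$ is the probability that $x\in A_c$, $w\in B_c$, and $\hat x(c,y)=x$, when $(x,w)\sim p^n_{XW}$ and $c\sim p(c|x)$. This can fail in three ways. The triple $(v,x,w)$ may be atypical, which is exponentially unlikely. An unplanted entry may be typical with $(v,y)$, which has probability at most $2^{n(r-I(X;Y|V)+\delta)}$. Or an unplanted entry may have empirical mutual information above $r+\epsilon$ with $w$ given $v$, which by \eqref{eq:types} has probability at most $2^{-n\epsilon/2}$. This proves \eqref{eq:means}.

{\bf A list of bins:} Draw $c_1,\dots,c_L$ independently from $p(c)$, where $L=\lceil n^22^{\ell_1+\ell_2}/\eta^2\rceil$. Each random variable in \eqref{eq:means} lies in $[0,2^{\ell_1+\ell_2}]$ and has mean at most $1$. By Bernstein's inequality, its average over the list differs from its mean by more than $\eta$ with probability at most $2e^{-n^2/3}$. There are only $2^{O(n)}$ pairs $(x,w)$. So we can fix a list such that, for all $x,w$,
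\begin{equation}\label{eq:list}
\frac1L\sum_jf(x,c_j)\le1+\eta,\qquad\frac1L\sum_jf(x,c_j)g(x,w,c_j)\le2\eta,\qquad\frac1L\sum_jF(c_j)\ge1-2\eta.
\end{equation}

{\bf Protocol:}
\begin{enumerate}
\item Alice sends $J=j\in[L]$ with probability $f(x,c_j)/((1+3\eta)L)$, and $J=0$ with the remaining probability.
\item If $J\ne0$ and $\hat x=\hat x(c_J,y)$ is defined, Bob draws $z$ from $k^n(\cdot|\hat x,y)$. If $(y,z)\in B_{c_J}$, he accepts and outputs $z$. In all other cases he rejects. He reports his decision with one bit $E$.
\item After a rejection, Alice sends $x$. Let $\nu(z|x,y)$ be the probability that the first two steps end in acceptance with output $z$. Bob outputs a sample from the p.m.f.\ proportional to $k^n(\cdot|x,y)-\nu(\cdot|x,y)$.
\end{enumerate}

{\bf Exactness:} Separating the terms with $\hat x=x$ from the others and using \eqref{eq:list}, we get
\[
\nu(z|x,y)\le\frac{k^n(z|x,y)}{(1+3\eta)L}\sum_jf(x,c_j)\bigl(1+g(x,w,c_j)\bigr)\le k^n(z|x,y).
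\]
So step 3 is well defined. It is reached with probability $1-\sum_z\nu(z|x,y)$, and the output therefore has law $k^n(\cdot|x,y)$ on every input.

{\bf Rate and leakage:} On random inputs, Bob accepts with $\hat x=X^n$ with probability
\[
\frac{1}{(1+3\eta)L}\sum_jF(c_j)\ge1-5\eta.
\]
Hence $\E|M|\le\log(L+1)+2+O(n\eta)$, and the rate is at most $H(X)-r+K^*+\delta$.

For the leakage, let $Z_*^n$ have law $k^n(\cdot|X^n,Y^n)$ given $(J,X^n,Y^n)$. We may take it to be Bob's trial output whenever $\hat x=X^n$. Then $W_*^n=(Y^n,Z_*^n)$ satisfies $J-X^n-W_*^n$ and $\Pr(W^n\ne W_*^n)\le5\eta$. The transcript is a function of $(J,E,X^n)$. By Fano's inequality,
\[
I(M;W^n|X^n)\le H(E)+I(J;W_*^n|X^n)+H(W^n|W_*^n)\le2h(5\eta)+5\eta n\log|\mathcal Z|,
\]
which is exponentially small. Letting $\epsilon\to0$ proves the bound on $\REX$.

{\bf Common randomness:} We replace the fixed list by rejection sampling, as in \cite{HJMR10}. Let $\Omega=(C_1,C_2,\dots)$ be an i.i.d.\ sequence of bins, and let $\bar f(x)=\E f(x,C)$. With probability $1-\bar f(x)/(1+3\eta)$, Alice sends $J=0$. Otherwise she scans the sequence, stopping at index $j$ with probability $2^{-\ell_1}f(x,C_j)$, and sends the index $J$ at which she stops. Thus she selects a bin equal to $c$ with probability $p(c)f(x,c)/(1+3\eta)$.

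A scan has expected length $2^{\ell_1}/\bar f(x)$, so $\E J\le2^{\ell_1}$. Consequently $J$ has a prefix-free code of expected length at most $\ell_1+O(1)$. The remaining steps are unchanged, with $\nu$ averaged over $\Omega$. The analysis above applies with \eqref{eq:means} in place of \eqref{eq:list} and $(J,\Omega)$ in place of $J$. The rate is at most $H(X)-r+\delta$.
\end{proof}

\section{Details Omitted from Section~\ref{sec:symmetric}}\label{app:symmetric}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
We build the coupling one coordinate at a time, as in \cite{Marton86,YT20a}. We then bound both the distance and the mutual information in terms of the same conditional variances.

{\bf Two scalar inequalities:} The first is a form of a bound of Hoeffding \cite{Hoeff63}:
\begin{equation}\label{eq:s1}
h(\tau*p)-h(p)\le D_p\,\tau(1-\tau),\qquad0\le\tau\le1.
\end{equation}
To check it, let $\psi(\tau)$ be the right side minus the left side. Then $\psi$ is symmetric about $\frac12$, and $\psi(0)=\psi'(0)=\psi'(\frac12)=0$. Its second derivative
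\[
\psi''(\tau)=-2D_p+\frac{(1-2p)^2\log e}{(\tau*p)(1-\tau*p)}
\]
decreases on $[0,\frac12]$. So $\psi'$ is concave, and hence nonnegative, on that interval. This proves \eqref{eq:s1}.

The second inequality is
\begin{equation}\label{eq:s2}
d(\beta+\Delta s\|\beta)\le D_p\,s^2,\qquad q\le\beta\le1-q,\quad|s|\le1.
\end{equation}
By Taylor's formula, its left side equals
\[
s^2\Delta^2\log e\int_0^1\frac{(1-u)\,du}{(\beta+u\Delta s)(1-\beta-u\Delta s)}.
\]
Since $|\beta+u\Delta s-\frac12|\le\frac12-q+u\Delta$, the integrand is largest at $(\beta,s)=(q,-1)$. The expression is therefore at most $s^2d(q-\Delta\|q)\le D_ps^2$.

{\bf The coupling:} In the original model, let $\pi_i=\Pr(X_i=1|Z^{i-1})$ and
\[
\beta_i=\Pr(Z_i=1|Z^{i-1})=\pi_i*q\in[q,1-q].
\]
We regard both as fixed functions of $Z^{i-1}$. On a new probability space, draw $X'^n$ with the law of $X^n$, and generate $Z_1,\dots,Z_n$ in order as follows. After $Z^{i-1}$ has been generated, let $t_i=\Pr(X'_i=1|Z^{i-1})$ in this new space. Given $(X'^n,Z^{i-1})$, set $Z_i=1$ with probability
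\[
\beta_i-\Delta(X'_i-t_i).
\]
This number lies in $[0,1]$ because $\Delta\le q$. Its conditional mean given $Z^{i-1}$ is $\beta_i$, so $Z^n$ has the required law.

Given $Z^{i-1}$, the covariance of $X'_i$ and $Z_i$ is $-\Delta t_i(1-t_i)$. Thus
\[
\Pr(X'_i\ne Z_i|Z^{i-1})=t_i*\beta_i+2\Delta t_i(1-t_i)=q+(1-2q)(t_i*\pi_i)+2\Delta t_i(1-t_i).
\]
Using $t*\pi=t(1-t)+\pi(1-\pi)+(t-\pi)^2$, we obtain
\begin{equation}\label{eq:distance}
\E\,d_H(X'^n,Z^n)-nq\ge(1-2q+2\Delta)\sum_i\E[t_i(1-t_i)]+(1-2q)\sum_i\E[\pi_i(1-\pi_i)].
\end{equation}
It now suffices to show that the first sum is at least $I(X^n;Y^n)/D_p$, and that the same holds for the second sum when $q\ge p$.

{\bf The first sum in \eqref{eq:distance}:} Obtain $Y'^n$ from $X'^n$ by adding i.i.d.\ Bernoulli$(p)$ noise that is independent of $(X'^n,Z^n)$. Put $U_i=(Z^{i-1},Y'_{i+1},\dots,Y'_n)$ and $\tau_i=\Pr(X'_i=1|U_i)$. We use the telescoping identity of Csisz\'ar and K\"orner \cite{CK}:
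\[
H(Y'^n)-H(Z^n)=\sum_i\bigl[H(Y'_i,U_i)-H(Z_i,U_i)\bigr]=\sum_i\bigl[H(Y'_i|U_i)-H(Z_i|U_i)\bigr].
\]
Since $I(X^n;Y^n)=H(Y'^n)-nh(p)$, this gives
\begin{align*}
I(X^n;Y^n)&=\sum_i\bigl[H(Y'_i|U_i)-h(p)\bigr]+\sum_i\bigl[H(Z_i|Z^{i-1})-H(Z_i|U_i)\bigr]\\
&=\sum_i\E\bigl[h(\tau_i*p)-h(p)\bigr]+\sum_i\E\,d\bigl(\beta_i-\Delta(\tau_i-t_i)\,\big\|\,\beta_i\bigr)\\
&\le D_p\sum_i\E\bigl[\tau_i(1-\tau_i)+(\tau_i-t_i)^2\bigr]\\
&=D_p\sum_i\E[t_i(1-t_i)].
\end{align*}
The inequality uses \eqref{eq:s1} and \eqref{eq:s2}. The last equality uses $\E[\tau_i|Z^{i-1}]=t_i$.

{\bf The second sum in \eqref{eq:distance}:} This sum depends only on the law of $Z^n$ and the functions $\pi_i$, so we evaluate it in the original model. If $q\ge p$, we may generate $Z^n$ by passing $Y^n$ through a further binary symmetric channel. By \eqref{eq:s1} and the law of total variance,
\[
I(X^n;Y^n)=\sum_i\bigl[H(Y_i|Y^{i-1})-h(p)\bigr]\le D_p\sum_i\E\operatorname{Var}(X_i|Y^{i-1})\le D_p\sum_i\E\operatorname{Var}(X_i|Z^{i-1}).
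\]
Since $\operatorname{Var}(X_i|Z^{i-1})=\pi_i(1-\pi_i)$, the proof is complete.
\end{proof}

\end{document}
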